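# A POD-SQP method of bounded rank that converges quadratically without second-order conditions: bilinear elliptic control over finite-dimensional polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for a bilinear elliptic equation with $N$ control parameters and a Tikhonov term is studied. Sequential quadratic programming (SQP) is applied to regularized models built by proper orthogonal decomposition (POD), and the only snapshots are those computed for the a-posteriori test. If the admissible set is a polyhedron, then from every admissible starting point the method stops at a stationary point or converges Q-quadratically to one. The limit may be degenerate or non-isolated, and constraints may be active without strict complementarity. The POD rank and the number of PDE solves per iteration stay bounded. For a variant that converges R-quadratically, the asymptotic bound is linear in $N$ and otherwise depends only on the Łojasiewicz exponent and the number of degenerate directions. The number of SQP steps on the reduced models is shown to be finite, but is not estimated.

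*Key words and phrases.* Optimal control, inexact SQP method, proper orthogonal decomposition, degenerate solutions, Łojasiewicz inequality.

## 1. Introduction

We are concerned with problems of the form

$$\min F(u)=J(y(u),u)\quad\text{subject to}\quad u\in U_{ad}. \tag{1.1}$$

Here $y(u)$ solves $-\nabla\cdot(\kappa\nabla y)+uy=f$ with a Robin boundary condition, $J$ is a tracking functional with a Tikhonov term, and $U_{ad}$ is a closed convex subset of an $N$-dimensional space. SQP reduces (1.1) to linear-quadratic problems, and POD makes these cheap by projecting onto a space of small dimension $\ell$.

Kahlbacher and Volkwein [13] coupled the two techniques through the a-posteriori estimator of [20]. Their main result, Theorem 4.12, gives superlinear or quadratic convergence under three conditions:

1. the starting point is close to a local solution;
2. a second-order sufficient condition holds there (see Section 2.3 and Remark 4.13 of [13]);
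3. the control constraint is inactive in the exact and in the reduced subproblems.

That theorem bounds neither $\ell$ nor the number of PDE solves in an iteration.

We remove all three conditions when $U_{ad}$ is a polyhedron, as it is in the examples of [13], and we bound both quantities. Theorem 4.3 shows that, from any admissible start, the triples $z^k$ of state, control and adjoint either reach a stationary triple $z^*$ or converge to one with

$$\|z^{k+1}-z^*\|\le C\,\|z^k-z^*\|^2. \tag{1.2}$$

For large $k$, the rank and the number of PDE solves in iteration $k$ are at most

$$4(m+1)\Big(N+\tbinom{\nu+m}{\nu}\Big)+2m^2,\qquad m=\lceil 5q/\alpha\rceil. \tag{1.3}$$

The number $\alpha$ comes from the Łojasiewicz inequality at the limit, and $\nu$ counts the degenerate directions. The algorithm knows neither. The integer $q$ is the final value of an exponent that the algorithm adapts, and it depends on the run. If the exponent is kept at $q=2$, then (1.3) remains valid and the convergence is at least R-quadratic. The nondegenerate inactive case of [13] is also covered for non-polyhedral $U_{ad}$ (Corollary 4.4).

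The method has to differ from that of [13], because even an exact SQP step can violate (1.2) near a degenerate solution (Section 5). We therefore run SQP on a regularized nonlinear POD model before returning to the PDE. As in [13], we do not estimate the work spent on reduced models.

Let us compare with later work on fast local convergence, and with the finite-dimensional theory. In finite dimensions, active constraints without strict complementarity were treated by Bonnans [7] under a second-order condition. Casas and Mateos [8, 9] prove quadratic convergence of SQP under a no-gap condition and strict complementarity. They allow infinite-dimensional controls, which we do not. At degenerate solutions, Lee and Wright [17] obtain superlinear convergence of proximal Newton methods under a Hölderian error bound with exponent above $1/2$. Tensor methods converge superlinearly if the order of the derivatives is large compared with the degeneracy [11, 19, 21]. Our result holds for every Łojasiewicz exponent and uses no sensitivities of the full model. Moreover, (1.3) is linear in $N$ for fixed $m$ and $\nu$, whereas a Taylor model of degree $m$ has $\binom{N+m}{m}$ coefficients.

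Reduced models that are updated during the optimization are studied in [2, 4, 12, 15, 16, 22]. In particular, the reuse of the estimator's solves as snapshots appears in [15]. Superlinear rates for a subspace method in nondegenerate eigenvalue optimization are given in [14]. To our knowledge, none of these works gives a fast rate at degenerate solutions or a bound like (1.3).

Several of our tools are borrowed. A regularization proportional to the residual is used in [18], and the Łojasiewicz analysis of proximal steps goes back to [3]. Our accepted and rejected steps resemble those of bundle methods. Determinant arguments related to ours occur in [1, 6, 10]. The new observation is that the POD error at a rejected point dominates the optimality residual there. Rejected points therefore lie close to a $\nu$-dimensional manifold *relative to their own POD error*, and a weighted determinant then limits their number.

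Section 2 introduces the problem and the numbers $\alpha$ and $\nu$. Section 3 describes the SQP solver and the a-posteriori test. The complete method and the main theorem are in Section 4, and Section 5 contains a degenerate example. The auxiliary results are proved in the Appendix.

## 2. Optimal control of the bilinear equation

This section collects the properties of (1.1) and of its Galerkin approximations.

### 2.1. The state equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $\kappa\in L^\infty(\Omega)$ have a positive lower bound, and let $\eta>0$, $f\in L^2(\Omega)$, $g\in L^2(\Gamma)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $V=H^1(\Omega)$. The norm of $V\times L^2(\Omega)\times V$ is also denoted by $\|\cdot\|$.

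For linearly independent $b_1,\dots,b_N\in L^2(\Omega)$ and a number $u_a\ge0$ put

$$U=\operatorname{span}\{b_1,\dots,b_N\},\qquad U_{ad}=\{u\in U: u\ge u_a\text{ a.e.}\}.$$

We assume $U_{ad}\neq\emptyset$. This set is a polyhedron if, for instance, the $b_i$ are step functions. Define

$$a(u;y,\varphi)=\int_\Omega\kappa\nabla y\cdot\nabla\varphi+uy\varphi\,dx+\eta\int_\Gamma y\varphi\,ds .$$

This form is coercive on $V$, uniformly in $u\in U_{ad}$. For a closed subspace $W\subset V$, the state $y_W(u)\in W$ is the solution to

$$a(u;y_W(u),\varphi)=\int_\Omega f\varphi\,dx+\int_\Gamma g\varphi\,ds\quad\text{for all }\varphi\in W. \tag{2.1}$$

### 2.2. The optimal control problem

Let $\Omega_m\subset\Omega$ be measurable, $y_d\in L^2(\Omega_m)$ and $\sigma>0$. We set

$$F_W(u)=\frac12\|y_W(u)-y_d\|_{L^2(\Omega_m)}^2+\frac\sigma2|u|^2$$

and define the adjoint $p_W(u)\in W$ by

$$a(u;\varphi,p_W(u))=\int_{\Omega_m}(y_d-y_W(u))\varphi\,dx\quad\text{for all }\varphi\in W. \tag{2.2}$$

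The index is dropped if $W=V$, which gives the function $F$ in (1.1). A *PDE solve* is one solution of (2.1) or (2.2) with $W=V$. The projection error is

$$\rho_W(u)=\max\{\operatorname{dist}_V(y(u),W),\ \operatorname{dist}_V(p(u),W)\}.$$

**Lemma 2.1.** *There are an open convex set $\mathcal O$ with $U_{ad}\subset\mathcal O\subset U$ and a number $L>0$, both independent of $W$, such that $y_W,p_W,F_W$ are real analytic on $\mathcal O$, the gradient is given by*

$$(\nabla F_W(u),h)=\int_\Omega\big(\sigma u+y_W(u)p_W(u)\big)h\,dx\quad\text{for }h\in U,$$

*and $\nabla F_W$ is $L$-Lipschitz on $\mathcal O$. For every compact $\mathcal K\subset U_{ad}$ there is $C_{\mathcal K}$, independent of $W$, such that*

$$|F(u)-F_W(u)|\le C_{\mathcal K}\rho_W(u)^2,\qquad|\nabla F(u)-\nabla F_W(u)|\le C_{\mathcal K}\rho_W(u)\quad\text{for }u\in\mathcal K. \tag{2.3}$$

### 2.3. Optimality conditions

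For a differentiable function $G$ and $u\in U_{ad}$ let

$$\chi_G(u)=\min\big\{|\zeta|:\ \zeta\in U,\ (\nabla G(u)+\zeta,v-u)\ge0\text{ for all }v\in U_{ad}\big\},\qquad\chi=\chi_F .$$

This is the size of the smallest perturbation $\zeta$ in the sense of [20], or equivalently the distance from $-\nabla G(u)$ to the normal cone of $U_{ad}$ at $u$. Hence

$$|\chi_G(u)-\chi(u)|\le|\nabla G(u)-\nabla F(u)|,\qquad(\nabla F(u),v-u)\ge-\chi(u)|v-u|\quad\text{for }v\in U_{ad}. \tag{2.4}$$

A control $u^*$ is *stationary* if $\chi(u^*)=0$. It *satisfies* **(H)** if at least one of the following holds:

- **(H1)** $U_{ad}$ coincides with a polyhedron in a neighborhood of $u^*$;
- **(H2)** $\nabla F(u^*)=0$ and $F''(u^*)$ is positive definite.

Condition (H1) places no restriction on $F$. It holds at interior points, and it holds everywhere if $U_{ad}$ is a polyhedron. Condition (H2) is the situation of [13].

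**Proposition 2.2.** *Let $u^*$ be stationary and satisfy (H). Then there are $\alpha\in(0,1]$ and $\Lambda,\omega,\tau_0>0$ such that all $u\in U_{ad}$ with $|u-u^*|\le2\omega$ satisfy*

$$|F(u)-F(u^*)|\le\Lambda\chi(u)^{1+\alpha}, \tag{2.5}$$

$$\chi(u)\le L|u-u^*|\quad\text{whenever }\chi(u)<\tau_0. \tag{2.6}$$

**Definition 2.3.** The *degeneracy* $\nu$ of a stationary point $u^*$ is the least integer with the following property. There are a constant $C$ and a real analytic map $\gamma$ from a neighborhood of $0\in\mathbb R^\nu$ into $U$, with $\gamma(0)=u^*$, such that every $u\in U_{ad}$ near $u^*$ admits a parameter $t$ with

$$|t|\le C|u-u^*|,\qquad|u-\gamma(t)|\le C\chi(u). \tag{2.7}$$

An affine parametrization of $U$ shows that $\nu\le N$. The case $\nu=0$ is the error bound $|u-u^*|\le C\chi(u)$.

Under (H1), let $T$ be the tangent cone of $U_{ad}$ at $u^*$, let $\mathcal C=T\cap\nabla F(u^*)^\perp$ be the critical cone, and let $H$ be the restriction of the form $F''(u^*)$ to $T\cap(-T)$.

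**Proposition 2.4.** *Let $u^*$ be stationary.*

1) *If (H2) holds, or if (H1) holds and $F''(u^*)$ is positive on $\mathcal C\setminus\{0\}$, then $\nu=0$ and one can take $\alpha=1$.*
2) *If (H1) holds, then $\nu\le\dim\operatorname{span}\mathcal C-\operatorname{rank}H$.*

If the $b_i$ are the characteristic functions of a partition of $\Omega$, the last bound is the number of weakly active constraints plus $\dim\ker H$.

## 3. The inexact SQP method

Throughout this section we fix a *center* $c\in U_{ad}$, a finite-dimensional space $W$ containing $y(c)$ and $p(c)$, and positive numbers $\varepsilon,\mu,\delta$ with $\mu\le1/2$ and $\chi(c)\le\delta$. By (2.3), $F_W$ and $F$ have the same value and gradient at $c$.

### 3.1. The SQP method for the regularized model

We introduce

$$G(v)=F_W(v)+\Phi(|v-c|),\qquad\Phi(s)=\frac\mu2s^2+\frac1\delta\max\{s-\delta,0\}^3. \tag{3.1}$$

The function $G$ is twice continuously differentiable, and the cubic term acts as a soft trust region. A control $v\in U_{ad}$ is a *trial point* if

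$$G(v)\le G(c)\quad\text{and}\quad\chi_G(v)\le\varepsilon/4. \tag{3.2}$$

**Algorithm 1** (SQP method for the model)

1. Set $v=c$.
2. If $\chi_G(v)\le\varepsilon/4$, return $v$.
3. Take the first $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ for which $B=G''(v)+\tau I$ is positive definite and the solution $h$ to
$$\min\ (\nabla G(v),h)+\tfrac12(Bh,h)\quad\text{subject to}\quad v+h\in U_{ad} \tag{3.3}$$
satisfies $G(v+h)\le G(v)-\tau|h|^2/4$.
4. Replace $v$ by $v+h$ and go to step 2.

Apart from the terms due to $\Phi$ and $\tau$, problem (3.3) is the Galerkin discretization in $W$ of the SQP subproblem at $(y_W(v),v,p_W(v))$, with the state eliminated. Algorithm 1 needs no PDE solve.

**Lemma 3.1.** *Algorithm 1 returns a trial point after finitely many steps. With $K=4(1+L)$ and $s=|v-c|$, every trial point $v$ satisfies*

$$s\le K\delta,\qquad\Phi'(s)\le4K^2\delta,\qquad\Phi'(s)^2\le18K\,\Phi(s). \tag{3.4}$$

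### 3.2. A-posteriori error analysis

Two PDE solves give $F(v)$ and $\chi(v)$. With $s=|v-c|$, we call a trial point $v$

- *final* if $\chi(v)\le\varepsilon$ and $F(v)\le F(c)+\varepsilon^2$;
- *accepted* if it is not final, $\chi(v)\le2\Phi'(s)$ and $F(v)\le F(c)-\Phi(s)/2$;
- *rejected* otherwise.

**Proposition 3.2.** *For every compact $\mathcal K\subset U_{ad}$ there is $\vartheta>0$, independent of $c,W,\varepsilon,\mu,\delta$, such that every rejected trial point $v\in\mathcal K$ satisfies*

$$\rho_W(v)>\vartheta\max\{\chi(v),\varepsilon\}. \tag{3.5}$$

## 4. The POD Galerkin discretization

We now choose $W$ by POD and analyze the resulting method.

### 4.1. The POD method

Let $S$ be a finite list of snapshots in $V$, with repetitions allowed. Let $(\lambda_i,\psi_i)$ be orthonormal eigenpairs of the operator $\mathcal R\psi=\sum_{w\in S}\langle w,\psi\rangle w$. We use the space

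$$V^\ell=\operatorname{span}\big(\{y(c),p(c)\}\cup\{\psi_i:\lambda_i>\varepsilon^4\}\big),\qquad\ell=\dim V^\ell. \tag{4.1}$$

By the spectral theorem,

$$\sum_{w\in S}\langle w,e\rangle^2\le\varepsilon^4\quad\text{for all }e\perp V^\ell\text{ with }\|e\|=1. \tag{4.2}$$

### 4.2. The POD-SQP method

The method has a *fixed* and an *adaptive* variant. They differ only in step 7.

**Algorithm 2** (POD-SQP method)

1. Choose $u^0\in U_{ad}$ and compute $y(u^0),p(u^0)$. Set $q_0=2$ and $k=0$.
2. If $\chi(u^k)=0$, stop. Otherwise set
$$r_k=\min\{\chi(u^k),1/2\},\quad\varepsilon_k=r_k^{q_k},\quad c=u^k,\quad\delta=\chi(u^k),\quad S=(y(c),p(c)).$$
3. Set $\mu=\min\{r_k,\chi(c)\}$ and $\varepsilon=\varepsilon_k$. Form $W=V^\ell$ by (4.1) and compute a trial point $v$ by Algorithm 1.
4. Compute $y(v),p(v)$ and append them to $S$.
5. If $v$ is rejected, go to step 3.
6. If $v$ is accepted, replace $\delta$ by $\max\{\sqrt\delta,\chi(v)\}$ in the case $|v-c|>\delta$, and keep $\delta$ otherwise. Then set $c=v$ and go to step 3.
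7. If $v$ is final, set $u^{k+1}=v$. In the adaptive variant, set $q_{k+1}=q_k+1$ if $k\ge1$ and $|u^{k+1}-u^k|>|u^k-u^{k-1}|^2$. In all other cases set $q_{k+1}=q_k$. Increase $k$ by one and go to step 2.

One execution of steps 3 and 4 is a *pass*, and $n_k$ denotes the number of passes in level $k$. Level $k$ uses $2n_k$ PDE solves. Since $V^\ell\subset\operatorname{span}S$, all its spaces have dimension $\ell\le2n_k$.

The next result does not require (H).

**Proposition 4.1.** *Algorithm 2 is well defined, every $n_k$ is finite, and all trial points lie in one compact set. In every pass of level $k$ we have $\varepsilon_k<\mu$ and $\chi(c)\le\delta$. Moreover, $\chi(u^{k+1})\le\varepsilon_k\le r_k^2$. If the algorithm does not stop, every accumulation point $u^*$ of $(u^k)$ is stationary, and every center $c$ of level $k$ satisfies*

$$F(c)\ge F(u^*)-2\varepsilon_k^2. \tag{4.3}$$

Near a stationary point, a whole level stays in a small ball.

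**Lemma 4.2.** *Let $u^*$ be stationary, and let (2.5) hold for all $u\in U_{ad}$ with $|u-u^*|\le2\omega$. There are $\bar r\in(0,1/2)$ and $C_1>0$, independent of $u^0$, $k$ and $q_k$, with the following property. Suppose that $|u^k-u^*|\le\omega$, that $0<\chi(u^k)\le\bar r$, and that (4.3) holds for all centers of level $k$ with $|c-u^*|\le2\omega$. Then all trial points of level $k$ satisfy*

$$|v-u^k|\le C_1r_k^{\alpha/4},$$

*and at most $12q_k/\alpha^2$ of them are accepted or final.*

### 4.3. Convergence of the inexact SQP method

We write $z^k=(y(u^k),u^k,p(u^k))$. If Algorithm 2 stops, it has found a stationary point. Otherwise $(u^k)$ has accumulation points, and our main result applies.

**Theorem 4.3.** *Let $u^0\in U_{ad}$ be arbitrary, and suppose that Algorithm 2 does not stop. Assume that some accumulation point $u^*$ satisfies (H); this is automatic if $U_{ad}$ is a polyhedron. Let $z^*=(y(u^*),u^*,p(u^*))$, and let $\alpha$ and $\nu$ be as in Proposition 2.2 and Definition 2.3.*

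1) *In both variants the whole sequence converges to the stationary triple $z^*$, and*
$$\|z^k-z^*\|\le Cr_k^{\alpha/4}\le C\,2^{-\alpha2^k/4}.$$

2) *The exponents $q_k$ are eventually equal to an integer $q$. In the adaptive variant, and also in the fixed variant if $\nu=0$,*
$$\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^2\quad\text{for all }k.$$

3) *In both variants, with $m=\lceil5q/\alpha\rceil$, all sufficiently large $k$ satisfy*
$$n_k\le2(m+1)\Big(N+\tbinom{\nu+m}{\nu}\Big)+m^2.$$

*In particular, the POD rank is bounded over the whole run, and the accuracy $\|z^k-z^*\|\le\mathrm{tol}$ is reached with $O(\log\log(1/\mathrm{tol}))$ PDE solves as $\mathrm{tol}\to0$.*

*Proof.* The constants $C$ below may depend on the problem and the run, but not on $k$.

1) Proposition 4.1 gives $r_{k+1}\le r_k^2\le r_k/2$, and $r_k=\chi(u^k)$ for $k\ge1$. Hence $r_k\le2^{-2^k}$ and $\sum_{j\ge k}r_j^{\alpha/4}\le Cr_k^{\alpha/4}$. Choose $k_0\ge1$ with

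$$r_{k_0}\le\bar r,\qquad|u^{k_0}-u^*|+C_1\sum_{j\ge k_0}r_j^{\alpha/4}\le\omega.$$

By (4.3) and induction, Lemma 4.2 applies to every level $k\ge k_0$. Thus $(u^k)$ is a Cauchy sequence, its limit is $u^*$, and

$$|u^k-u^*|+|v-u^*|\le Cr_k^{\alpha/4} \tag{4.4}$$

for every trial point $v$ of such a level. The maps $y$ and $p$ are Lipschitz on compact subsets of $U_{ad}$. Therefore $\|z^k-z^*\|$ is bounded above and below by constant multiples of $E_k=|u^k-u^*|$. This proves 1).

2) Put $d_k=|u^{k+1}-u^k|$. We have $E_k>0$ for all $k$, because the algorithm does not stop. By (2.6), $r_k\le LE_k$ for large $k$.

Suppose that the nondecreasing sequence $(q_k)$ is unbounded. Then $q_k\ge12/\alpha$ for large $k$, and so

$$E_{k+1}\le Cr_{k+1}^{\alpha/4}\le Cr_k^{3}\le CE_k^3.$$

It follows that $E_k/2\le d_k\le2E_k$, and hence $d_{k+1}\le Cd_k^3\le d_k^2$, for large $k$. Step 7 then stops increasing $q_k$, a contradiction. So $q_k$ is eventually constant.

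In the adaptive variant this means that $d_{k+1}\le d_k^2$ for all large $k$. Once also $d_k\le1/4$, we obtain

$$E_{k+1}\le\sum_{j>k}d_j\le2d_k^2\le d_k/2.$$

Thus $d_k\le2E_k$ and $E_{k+1}\le8E_k^2$. If $\nu=0$, then in either variant $E_{k+1}\le C\chi(u^{k+1})\le Cr_k^2\le CE_k^2$ for large $k$. A larger constant covers the finitely many remaining $k$.

3) Let $k$ be large, and put

$$\varepsilon=\varepsilon_k=r_k^q,\qquad R=r_k^{\alpha/5}.$$

Then $R^m\le\varepsilon\le R^2$. By (4.4), all trial points of level $k$ lie within distance $R$ of $u^*$. By Lemma 4.2, at most $12q/\alpha^2\le m^2$ of them are accepted or final. It remains to show that at most $(m+1)D$ are rejected, where

$$D=2N+2\tbinom{\nu+m}{\nu}.$$

*A comparison space.* Let $Z\subset V$ be spanned by the ranges of $y'(u^*)$ and $p'(u^*)$ and by the Taylor coefficients at $0$, up to degree $m$, of $y\circ\gamma$ and $p\circ\gamma$. Then $\dim Z\le D$.

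Let $v$ be rejected in a pass with space $V^\ell$, and take $t$ from (2.7) with $u=v$. Then $|t|\le CR$ and $|\gamma(t)-u^*|\le CR$. Consequently

$$\big\|y(v)-y(\gamma(t))-y'(u^*)(v-\gamma(t))\big\|\le CR\,|v-\gamma(t)|\le CR\,\chi(v),$$

and Taylor's theorem gives $\operatorname{dist}_V(y(\gamma(t)),Z)\le CR^{m+1}\le CR\varepsilon$. The same estimates hold for $p$. With (3.5) we conclude that

$$\rho_Z(v)\le CR\,(\chi(v)+\varepsilon)\le CR\,\rho_{V^\ell}(v). \tag{4.5}$$

*Weighted snapshots.* Suppose that level $k$ has $n=(m+1)D+1$ rejected points $v_1,\dots,v_n$, listed in order of appearance. Let $W_j$ be the space used to compute $v_j$, and let $\rho_j=\rho_{W_j}(v_j)>\vartheta\varepsilon$. Choose $w_j\in\{y(v_j),p(v_j)\}$ and a unit vector $e_j\perp W_j$ with $\langle w_j,e_j\rangle=\rho_j$. Set $\hat w_j=w_j/(R\rho_j)$. Then

$$\langle\hat w_j,e_j\rangle=\frac1R,\qquad\operatorname{dist}_V(\hat w_j,Z)\le C,\qquad\|\hat w_j\|\le\frac{C}{R\varepsilon}\le CR^{-m-1}. \tag{4.6}$$

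The snapshots $w_1,\dots,w_{j-1}$ belong to the list from which $W_j$ is built. So (4.2) yields, for large $k$,

$$\sum_{i<j}\langle\hat w_i,e_j\rangle^2\le\frac{\varepsilon^4}{(R\vartheta\varepsilon)^2}\le\frac{R^2}{\vartheta^2}\le1. \tag{4.7}$$

*A determinant.* On the finite-dimensional space spanned by $Z$, the $w_j$ and the $e_j$, define

$$M_j=I+\sum_{i\le j}\langle\hat w_i,\cdot\rangle\hat w_i,\qquad M_0=I.$$

The formula for rank-one updates, the Cauchy–Schwarz inequality, (4.6) and (4.7) give

$$\frac{\det M_j}{\det M_{j-1}}=1+\langle M_{j-1}^{-1}\hat w_j,\hat w_j\rangle\ge\frac{\langle\hat w_j,e_j\rangle^2}{\langle M_{j-1}e_j,e_j\rangle}\ge\frac1{2R^2}.$$

For an upper bound, extend an orthonormal basis of $Z$ to an orthonormal basis of this space. By Hadamard's inequality, $\det M_n$ is at most the product of the diagonal entries of $M_n$. Each of the at most $D$ entries belonging to $Z$ is bounded by $1+CnR^{-2m-2}$. The product of the other entries is at most $\exp\big(\sum_j\operatorname{dist}_V(\hat w_j,Z)^2\big)\le\exp(Cn)$. Therefore

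$$(2R^2)^{-n}\le\det M_n\le\big(1+CnR^{-2m-2}\big)^D\exp(Cn).$$

Since $n=(m+1)D+1$ does not depend on $k$, this implies $R^{-2}\le C$. That is false for large $k$, and 3) follows.

The last assertion follows from 1), 3) and the finiteness of each $n_k$. □

A prescribed local solution attracts the iterates in the following sense.

**Corollary 4.4.** *Let $u^\circ$ be a local solution to (1.1) that satisfies (H). If $|u^0-u^\circ|+\chi(u^0)$ is sufficiently small, then Algorithm 2 stops at or converges to a local solution $u^*$ with $F(u^*)=F(u^\circ)$. If $u^\circ$ is strict, then $u^*=u^\circ$. If the algorithm does not stop, all conclusions of Theorem 4.3 hold.*

**Remark 4.5.**

1) In the situation of [13], condition (H2) holds and $\chi(u^0)\le L|u^0-u^\circ|$. Corollary 4.4 then recovers local Q-quadratic convergence for arbitrary $b_i\in L^2(\Omega)$.

2) In both cases of Proposition 2.4, part 1), the fixed variant converges Q-quadratically with $m=10$. Thus $n_k\le22N+122$ for large $k$. We have not tried to optimize these numbers.

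3) From a distant start the limit need not be a local minimizer. We do not estimate the index from which the bound on $n_k$ holds, and the number of steps of Algorithm 1 may grow with $k$. The analysis uses only (3.2), so any other solver for the reduced model can be substituted. ◊

## 5. A degenerate example

We show that degeneracy of arbitrarily high order occurs for every $\sigma>0$. Take $N=1$, $b_1=1$, $g=0$ and $\Omega_m=\Omega$, and identify controls with real numbers. Then $y(u)=(A+u)^{-1}f$, where $A$ is the self-adjoint Robin operator in $L^2(\Omega)$. Fix $u^*>u_a$, and let $f$ not be a finite linear combination of eigenfunctions of $A$.

No nonzero polynomial in $(A+u^*)^{-1}$ annihilates $f$. Hence the derivatives $y^{(j)}(u^*)=(-1)^jj!\,(A+u^*)^{-j-1}f$ are linearly independent. For $j\ge1$, the number $F^{(j)}(u^*)$ equals $-(y^{(j)}(u^*),y_d)$ plus a term that does not depend on $y_d$. Given $n\ge2$, we can therefore choose $y_d$ such that

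$$F(u)=F(u^*)+(u-u^*)^{2n}+O(|u-u^*|^{2n+1}).$$

Then $u^*$ is a strict local solution with $\alpha=1/(2n-1)$ and $\nu=1$.

Start the exact Lagrange-SQP method at $z^0=(y(u^0),u^0,p(u^0))$, with $u^0\ne u^*$ close to $u^*$. The subproblem is uniquely solvable, its constraint is inactive, and the full step gives $u^1=u^0-F'(u^0)/F''(u^0)$. Thus

$$\frac{u^1-u^*}{u^0-u^*}\to\frac{2n-2}{2n-1}\quad\text{as }u^0\to u^*.$$

So no local estimate $\|z^1-z^*\|=o(\|z^0-z^*\|)$ holds for that method, even without model reduction. By Corollary 4.4, the adaptive variant of Algorithm 2 reaches $u^*$ or converges to it Q-quadratically from all nearby starting points, with bounded rank.

## Appendix

**Proof of Lemma 2.1.** The embedding $V\subset L^4(\Omega)$ gives $|\int_\Omega hy\varphi\,dx|\le C|h|\|y\|\|\varphi\|$. Hence $a$ is uniformly coercive on $\mathcal O=\{u\in U:\operatorname{dist}(u,U_{ad})<t_0\}$ for small $t_0>0$. The associated operator $W\to W'$ is affine in $u$. By the Neumann series its inverse is analytic, and its derivatives of each order are bounded uniformly in $u\in\mathcal O$ and $W$. This gives the analyticity and the constant $L$. The gradient formula follows by differentiating (2.1) and testing with $p_W$.

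On $\mathcal K$ the form $a$ is uniformly continuous. Céa's lemma gives $\|y-y_W\|\le C\rho_W$. Since the right-hand side of (2.2) depends Lipschitz continuously on the state, also $\|p-p_W\|\le C\rho_W$. This proves the gradient estimate. Let $e=y_W-y$, and let $P$ be the orthogonal projection of $V$ onto $W$. By (2.2) and Galerkin orthogonality,

$$F_W(u)-F(u)=-a(u;e,p-Pp)+\tfrac12\|e\|_{L^2(\Omega_m)}^2,$$

and the right-hand side is $O(\rho_W^2)$. □

**Proof of Propositions 2.2 and 2.4.** Assume (H1). We use [5, Theorem 3.1]. It states that if a subanalytic function $\tilde F$ has closed domain and is continuous on it, then near a critical point $u^*$ one has $|\tilde F(u)-\tilde F(u^*)|^\theta\le C\operatorname{dist}(0,\partial\tilde F(u))$ for some $\theta<1$, where $\partial$ is the limiting subdifferential. We apply this to $F$ plus the indicator function of the intersection of $U_{ad}$ with a small closed ball around $u^*$. Near $u^*$ the distance equals $\chi(u)$. We may enlarge $\theta$ so that $\theta\ge1/2$, and (2.5) follows with $1+\alpha=1/\theta$.

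Near $u^*$ we have $U_{ad}=u^*+T$. The normal cones at points near $u^*$ are faces of the polar cone of $T$. They are finite in number and orthogonal to $X_0=T\cap(-T)$. Let $2\tau_0$ be the least distance from $-\nabla F(u^*)$ to those faces that do not contain it, with $\tau_0=1$ if there are none. Let $u$ be near $u^*$ with $L|u-u^*|\le\tau_0$ and $\chi(u)<\tau_0$. Then the normal cone at $u$ contains $-\nabla F(u^*)$. This gives (2.6) and $(\nabla F(u^*),u-u^*)\le0$. Since $u^*$ is stationary, we obtain $u-u^*\in\mathcal C$.

Under (H2), estimate (2.6) follows from $\chi(u)\le|\nabla F(u)|$, with $\tau_0=1$.

For the remaining claims it suffices to consider $u$ near $u^*$ with $\chi(u)<\tau_0$, because otherwise (2.5) and (2.7), with $t=0$, are trivial. Put $h=u-u^*$. In both cases of Proposition 2.4, part 1), we have $(\nabla F(u^*),h)=0$. By (2.4) there is $c_0>0$ with

$$c_0|h|^2\le(\nabla F(u)-\nabla F(u^*),h)=(\nabla F(u),h)\le\chi(u)|h|.$$

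Thus $\nu=0$ and $|F(u)-F(u^*)|\le L|h|^2/2\le C\chi(u)^2$. This also proves (2.5) under (H2).

Part 2) is a Lyapunov–Schmidt reduction. Let $X_1\subset X_0$ be the range of the self-adjoint operator that represents $H$. Since $X_0\subset\mathcal C$, we can decompose $X=\operatorname{span}\mathcal C=X_1\oplus X_2$ orthogonally. Let $P_1,P_2$ be the orthogonal projections of $U$ onto $X_1,X_2$. The analytic map

$$\Psi(h)=P_1\nabla F(u^*+h)+P_2h$$

sends a neighborhood of $0$ in $X$ into $X$ and vanishes at $0$. Its derivative at $0$ is block triangular with invertible diagonal blocks. So $\Psi$ has a local analytic inverse. Define $\gamma(t)=u^*+\Psi^{-1}(t)$ for small $t\in X_2$. For $h=u-u^*\in\mathcal C$ and $t=P_2h$ we find

$$|u-\gamma(t)|\le C|\Psi(h)-t|=C|P_1\nabla F(u)|\le C\chi(u),$$

since the normal cone at $u$ is orthogonal to $X_1$. Hence $\nu\le\dim X_2$. □

**Proof of Lemma 3.1.** The set $\{v\in U_{ad}:G(v)\le G(c)\}$ is compact. Let $M>0$ bound $\nabla G$ and $G''$ at all admissible points within distance $1$ of it. For $\tau\ge2M$ the operator $B$ is positive definite. The solution to (3.3) satisfies $(\nabla G(v),h)+(Bh,h)\le0$, so that $|h|\le1$ and

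$$G(v+h)\le G(v)-(\tau-3M/2)|h|^2\le G(v)-\tau|h|^2/4.$$

Thus step 3 ends with $\varepsilon\le\tau\le\max\{\varepsilon,4M\}$. If the algorithm never returned, $G\ge0$ would force $h\to0$. The optimality condition of (3.3) gives

$$\chi_G(v+h)\le|\nabla G(v+h)-\nabla G(v)-Bh|\le(2M+\tau)|h|.$$

So the test in step 2 is eventually met.

For a trial point, (3.2) and (2.4) yield

$$\Phi(s)\le F_W(c)-F_W(v)\le\delta s+Ls^2/2.$$

If $s\ge2\delta$, this implies $s^3/(8\delta)\le(1+L)s^2/2$. So $s\le K\delta$ in all cases. With $s_+=\max\{s-\delta,0\}$ we have $\Phi'(s)=\mu s+3s_+^2/\delta\le4K^2\delta$ and

$$\Phi'(s)^2\le2\mu^2s^2+18s_+^4/\delta^2\le\mu s^2+18Ks_+^3/\delta\le18K\Phi(s).\qquad\square$$

**Proof of Proposition 3.2.** Write $\rho=\rho_W(v)$. From (3.2), (2.3) and (2.4) we get

$$\chi(v)\le\varepsilon/4+\Phi'(s)+C_{\mathcal K}\rho,\qquad F(v)\le F(c)-\Phi(s)+C_{\mathcal K}\rho^2.$$

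Choose $\vartheta>0$ with $4C_{\mathcal K}\vartheta\le1$ and $144KC_{\mathcal K}\vartheta^2\le1$, and suppose that (3.5) fails.

If $\chi(v)\le\varepsilon$, then $C_{\mathcal K}\rho^2\le\varepsilon^2$, and $v$ is final. If $\chi(v)>\varepsilon$, then $\rho\le\vartheta\chi(v)$, and the first inequality gives $\chi(v)\le2\Phi'(s)$. By (3.4),

$$C_{\mathcal K}\rho^2\le4C_{\mathcal K}\vartheta^2\Phi'(s)^2\le\Phi(s)/2,$$

so $v$ is accepted. In neither case is $v$ rejected. □

**Proof of Proposition 4.1.** An accepted point does not increase $F$ and is not final, so it has $\chi(v)>\varepsilon_k$. Together with $\chi(u^k)\ge r_k>\varepsilon_k$, this gives $\mu>\varepsilon_k$ in every pass. The inequality $\chi(c)\le\delta$ holds after step 2. Step 6 preserves it: if $s\le\delta$, then $\chi(v)\le2\mu s\le\delta$, and otherwise $\delta$ is updated. Thus the assumptions of Section 3 hold in every pass.

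For every completed level, $\chi(u^{k+1})\le\varepsilon_k\le r_k^2\le1/4$. Hence $\varepsilon_{k+1}\le\varepsilon_k^2$ and $\sum_{i\ge k}\varepsilon_i^2\le2\varepsilon_k^2$. It follows that

$$F(u^j)\le F(c)+2\varepsilon_k^2\quad\text{for }j>k\text{ and every center }c\text{ of level }k. \tag{A.1}$$

In particular, all centers lie in the compact set $\mathcal K_0=\{u\in U_{ad}:F(u)\le F(u^0)+1\}$. Therefore $\delta\le\max\{1,\max_{\mathcal K_0}|\nabla F|\}$. By (3.4), all trial points lie in a compact set $\mathcal K$ determined by $u^0$. Let $\vartheta$ be the corresponding constant from Proposition 3.2.

Fix a level and write $\varepsilon=\varepsilon_k$. Each accepted point lowers $F\ge0$ by at least

$$\Phi(s)/2\ge\Phi'(s)^2/(36K)\ge\varepsilon^2/(144K).$$

So only finitely many points are accepted.

Suppose that infinitely many points $v_j$ are rejected. By (3.5) there are snapshots $w_j\in\{y(v_j),p(v_j)\}$ and unit vectors $e_j$, orthogonal to the space used for $v_j$, with $\langle w_j,e_j\rangle>\vartheta\varepsilon$. The $w_j$ lie in a compact set. After passing to a subsequence, we have $\|w_i-w_j\|\le\vartheta\varepsilon/2$ for all $i,j$. Then (4.2) gives $(j-1)\vartheta^2\varepsilon^2/4\le\varepsilon^4$ for all $j$, which is impossible. Hence $n_k<\infty$.

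Finally, $\chi(u^k)\to0$ and (2.4) show that accumulation points are stationary. Passing to the limit along a subsequence in (A.1) gives (4.3). □

**Proof of Lemma 4.2.** Write $r=r_k=\chi(u^k)$ and $q=q_k$. We first consider only the passes that precede the first trial point with $|v-u^*|>2\omega$, or all passes if there is no such point.

Let $v$ be accepted at the center $c$. We apply (2.5) at $c$ and at $u^k$ and use $F(c)\le F(u^k)$. This gives $F(c)-F(u^*)\le\Lambda\mu^{1+\alpha}$. Since $v$ becomes a center, (4.3) and $\varepsilon_k<\mu\le 1/2$ yield

$$\frac\mu4s^2\le F(c)-F(v)\le\Lambda\mu^{1+\alpha}+2\varepsilon_k^2\le(\Lambda+2)\mu^{1+\alpha}.$$

With $C_0=2\sqrt{\Lambda+2}$ and $\bar r$ small enough, we obtain

$$s\le C_0\mu^{\alpha/2}\le C_0r^{\alpha/2},\qquad2s\le r^{\alpha/3}\le1/2. \tag{A.2}$$

Call an accepted step *long* if $s>\delta$, and *short* otherwise.

At the $i$-th long step we have $r^{2^{1-i}}\le\delta<s\le r^{\alpha/3}$. Hence $i\le2^{i-1}<3/\alpha$. By (3.4) and (A.2), the updated radius is at most $\max\{\sqrt\delta,8K^2\delta\}\le Cr^{\alpha/4}$. So $\delta\le Cr^{\alpha/4}$ throughout.

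A short step satisfies $\chi(v)\le2\mu s\le r^{\alpha/3}\mu$. After $j$ short steps with no long step between them, we therefore have

$$r^q<\chi(c)\le r^{1+j\alpha/3},$$

and so $j<3(q-1)/\alpha$. Each step of such a run at least halves $\mu$. By (A.2), the total length of the run is at most $Cr^{\alpha/2}$, with $C$ independent of $q$.

There are at most $3/\alpha+1\le4/\alpha$ runs. Hence all centers produced by these passes lie within $Cr^{\alpha/2}$ of $u^k$. By (3.4), the trial points of these passes, and also that of the next pass if there is one, lie within $C_1r^{\alpha/4}$ of $u^k$. If $C_1\bar r^{\alpha/4}\le\omega$, no trial point can be the first with $|v-u^*|>2\omega$. The estimates thus cover the whole level.

The number of accepted or final points is at most

$$\frac3\alpha+\frac4\alpha\cdot\frac{3(q-1)}\alpha+1\le\frac{12q}{\alpha^2}.\qquad\square$$

**Proof of Corollary 4.4.** Choose $\omega$ so small that (2.5) holds at $u^\circ$ on the ball of radius $2\omega$ and that $u^\circ$ minimizes $F$ over the admissible part of this ball, strictly if $u^\circ$ is strict. Under (H1), also let $U_{ad}$ coincide with a polyhedron there. Then (4.3), with $u^\circ$ in place of $u^*$, holds for all centers in the ball.

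If $|u^0-u^\circ|+\chi(u^0)$ is small enough, then $\chi(u^0)\le\bar r$ and $|u^0-u^\circ|+C_1\sum_kr_k^{\alpha/4}\le\omega$. By Lemma 4.2 and induction, the iterates stop at or converge to a stationary point $u^*$ with $|u^*-u^\circ|\le\omega$. Inequality (2.5) gives $F(u^*)=F(u^\circ)$. So $u^*$ is a local solution, and $u^*=u^\circ$ if $u^\circ$ is strict, in particular under (H2). In either case $u^*$ satisfies (H), and Theorem 4.3 applies if the algorithm does not stop. □
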